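# LOWER BOUNDS AND THE EXPONENT 3/2 FOR APPROXIMATING SOLUTIONS OF MONOTONE YOSIDA VARIATIONAL INCLUSION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately the monotone Yosida variational inclusion $0\in g(x)+B(x)-T^B_\mu(x)$ can be solved with $N$ evaluations of the resolvent $R^B_\mu$ in a separable infinite-dimensional Hilbert space. We assume that $B$ has a zero within distance $D$ of the starting point, that $g$ is monotone, and that $\mu g$ has Lipschitz constant less than one. For $g=0$, the best worst-case residual of deterministic or randomized methods has exact order $DN^{-3/2}$, although affine operators allow $O(DN^{-2})$. If $g$ is nonzero somewhere within distance $D$ of the starting point, the worst-case residual does not tend to zero, and we estimate it from both sides. As an application, for every such $g\not\equiv0$, no deterministic resolvent iteration converges, even weakly, to the solution of every uniquely solvable problem.

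*Key words and phrases.* Yosida variational inclusion; Halpern iteration; lower bound; Lipschitz retraction.

*Mathematics Subject Classification:* 47H05, 47H09, 47J25, 90C60.

## 1. Introduction

Unless stated otherwise, $H$ is a separable infinite-dimensional real Hilbert space. The resolvent and the Yosida approximation of a maximal monotone mapping $B:H\to2^H$ are
$$R^B_\mu=(I+\mu B)^{-1},\qquad T^B_\mu=\tfrac1\mu(I-R^B_\mu),\qquad \mu>0.$$

**Definition 1.1.** A mapping $T:H\to H$ is called

(i) firmly nonexpansive, if $\|Tx-Ty\|^2+\|(I-T)x-(I-T)y\|^2\le\|x-y\|^2$ for all $x,y$;

(ii) $\nu$-inverse strongly monotone, where $\nu>0$, if $\langle Tx-Ty,x-y\rangle\ge\nu\|Tx-Ty\|^2$ for all $x,y$.

In 2017, Ahmad et al. [2] studied an inclusion containing both an operator and its Yosida approximation. Rahaman et al. [15] then considered a split form of the Monotone Yosida Variational Inclusion Problem (MYVIP): find $x\in H$ with
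$$0\in g(x)+B(x)-T^B_\mu(x).\tag{1.1}$$
Its solution set $\Omega$ is the fixed point set of
$$V=R^B_\mu\big[I+\mu(T^B_\mu-g)\big],$$
so we measure accuracy by $\|x-Vx\|$.

In 2022, Abass and Mebawondu [1] proposed a Halpern scheme for common solutions of (1.1), a minimization problem and a fixed point problem, with $g$ inverse strongly monotone. Their strong convergence theorem relies on the assertion that $V$ is nonexpansive [1, Remark 1.7].

**Remark 1.2.** Both that assertion and [1, Theorem 3.1] fail as stated. In the real Hilbert space $\mathbb C$, take $Bx=ix$, $g=0$ and $\mu=1$. Then $Vx=(1-i/2)x$ and $\Omega=\{0\}$. In the notation of [1], choose $C=\mathbb C$, $f=0$, all $T_j=I$, $u=0$, $\alpha_n=t_n=1/2$ and $\beta_n=1/(n+2)$. The scheme becomes
$$x_{n+1}=(1-\beta_n-i/8)x_n,$$
so $|x_n|\to\infty$ whenever $x_1\neq0$.

This leaves the question of what any algorithm can achieve for (1.1).

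**Definition 1.3.** An *$N$-step method* evaluates $R^B_\mu$ at $N$ points of $H$ and returns a point of $H$. Each query and the output may be any function of the earlier answers. A randomized method may also use a random seed, and its rules are then assumed measurable. The method knows all the data except $B$.

For nonexpansive mappings, the corresponding question is settled. Lieder proved the following estimate; see also Kim [9].

**Theorem 1.4.** [10] *Let $S:H\to H$ be nonexpansive with $Sz=z$. If $y_0=u$ and $y_{n+1}=\frac1{n+2}u+\frac{n+1}{n+2}Sy_n$, then*
$$\|y_n-z\|\le\|u-z\|,\qquad \|y_n-Sy_n\|\le\frac{2\|u-z\|}{n+1}.$$

In 2022, Park and Ryu [14] showed with an affine example that no deterministic method improves this rate. In 2026, Jang and Ryu [7] extended the lower bound to methods using derivatives. Beyond nonexpansive mappings, Hirsch et al. [6] proved exponential lower bounds for general Lipschitz fixed point problems; see also [5]. Those bounds do not take the special form of $V$ into account.

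For $g=0$, problem (1.1) concerns the second difference $x-2Jx+J^2x$ of $J=R^B_\mu$. The closest estimate we know is due to Zhang et al. [18, Section 6]. They obtain a root-mean-square bound $O(N^{-3/2}\log N)$ from the second-difference energy along a Halpern orbit. We know of no earlier lower bound for (1.1), nor of a lower bound of order $N^{-3/2}$ for second differences that applies to all methods.

In this paper, we prove upper and lower bounds for (1.1) for each monotone $g$ such that $\mu g$ has Lipschitz constant less than one (Theorem 3.1). This includes every $\nu$-inverse strongly monotone $g$ with $\mu<\nu$. For $g=0$ the optimal exponent is $3/2$, and no affine example can establish this. The same exponent governs differences of every order $k\ge2$ (Corollary 3.3). For nonzero $g$ in this range, no deterministic resolvent iteration can repair the convergence theorem of [1] (Theorem 4.2).

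Several tools are borrowed. Following an accelerated phase by a plain one is an idea of Nesterov [12]. Chains that reveal one direction per query go back to [11], and their flattening near zero appears in [17, 7]. The new step is to let the distance to a hidden fixed point switch on and off copies of a mapping that has no approximate fixed points.

## 2. Preliminaries

Let $u$ be the starting point. Replacing $B$ and $g$ by $\mu B(u+\cdot)$ and $\mu g(u+\cdot)$, we assume **$u=0$ and $\mu=1$ in this section and in all proofs**. We write
$$J=R^B_1,\qquad S=2J-I,\qquad x^+=2x-Jx-g(x),$$
so that $Vx=Jx^+$. We also put
$$\operatorname{res}(x)=\operatorname{dist}\big(0,\ g(x)+Bx-x+Jx\big),\qquad \Delta^kx=\sum_{i=0}^k(-1)^i\binom kiJ^ix.$$
The closed ball with centre $a$ and radius $r$ is $\mathbb B(a,r)$. For a closed convex set $C$, the projection, normal cone and distance function are $P_C$, $N_C$ and $d_C$.

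We use the following standard facts [3].

- The resolvent $J$ is firmly nonexpansive. The correspondence $B\mapsto S$ is a bijection from maximal monotone mappings onto nonexpansive mappings of $H$, and the zeros of $B$ are the fixed points of $S$.
- A nonexpansive mapping of $H$ with bounded range has a fixed point. Applying this to $x\mapsto2p-Sx$ shows that $Bp\ne\emptyset$ for every $p$ when $S$ has bounded range.
- If $x\in C$, then $\partial d_C(x)=N_C(x)\cap\mathbb B(0,1)$. Otherwise $\partial d_C(x)$ consists of the unit vector $(x-P_Cx)/d_C(x)$.

**Lemma 2.1.** [13, 4] *There is a Lipschitz retraction of the closed unit ball of $H$ onto its unit sphere.*

Fix such a retraction, with Lipschitz constant $K\ge1$. Let $U$ be $P=P_{\mathbb B(0,1)}$ followed by this retraction. Then $U$ is $K$-Lipschitz, $\|Uv\|=1$ for all $v$, and $Uv=v/\|v\|$ for $\|v\|\ge1$. Put $\Phi=P-\frac1{2K}U$. Since $v-Pv$ is a nonnegative multiple of $Uv$, we have
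$$\operatorname{Lip}\Phi\le\tfrac32,\qquad \|\Phi v\|\le\tfrac32,\qquad \|v-\Phi v\|\ge\tfrac1{2K}\qquad(v\in H).\tag{2.1}$$

**Lemma 2.2.** *If $g$ is nonexpansive, then for every $x\in H$,*
$$\tfrac13\operatorname{res}(Vx)\le\|x-Vx\|\le\operatorname{res}(x),\tag{2.2}$$
$$4(x-Vx)=x+2g(x)+Sx-2Sx^+.\tag{2.3}$$

*Proof.* If $v\in g(x)+Bx-x+Jx$, then $x=J(x^++v)$, and hence $\|x-Vx\|\le\|v\|$. Next, $x^+-Vx\in B(Vx)$ gives $\operatorname{res}(Vx)\le\|x^+-(Vx)^+\|$. The mapping $x\mapsto x^+=x+(I-J)x-g(x)$ is $3$-Lipschitz, so (2.2) follows. Substituting $J=(I+S)/2$ gives (2.3). □

The next lemma makes hard examples solvable.

**Lemma 2.3.** *Let $g$ be monotone and nonexpansive, and let $0\in Bz$. Suppose that the output of an $N$-step method on $B$ satisfies $\|x-Vx\|\ge\varepsilon$ with probability at least $3/4$. Then there is a maximal monotone $\tilde B$ with nonempty values such that $0\in\tilde Bz$, problem (1.1) for $\tilde B$ is solvable, and the output on $\tilde B$ satisfies $\|x-\tilde Vx\|\ge\varepsilon$ with probability at least $1/2$.*

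*Proof.* Let $x_1,\dots,x_N$ be the queries on $B$. Borel probability measures on $H^{N+2}$ are tight. Thus some compact set contains all of $Sx_1,\dots,Sx_N,Sx,Sx^+$ with probability at least $3/4$. The closed convex hull $M$ of this set and $z$ is compact.

Let $\tilde B$ correspond to $\tilde S=P_MS$. It has nonempty values, and $0\in\tilde Bz$. On the event just described, the two runs coincide and $\tilde Vx=Vx$. This gives the probability $1/2$.

By (2.3), the solutions for $\tilde B$ are the fixed points of
$$v\mapsto(I+2g)^{-1}(2\tilde Sv^+-\tilde Sv),$$
where $v^+$ is formed with $\tilde B$. This mapping is continuous, and its range lies in the compact set $(I+2g)^{-1}(2M-M)$. Schauder's theorem provides a fixed point. □

**Lemma 2.4.** *Let $g$ be $\ell$-Lipschitz with $\ell<1$, and let $g(p)\ne0$. Write $g(p)=12re$, where $r>0$ and $\|e\|=1$. Put*
$$a=p-2re,\qquad C=\operatorname{conv}\big(\{p\}\cup\mathbb B(a,r)\big).$$
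*For a $(1-\ell)$-Lipschitz mapping $F:H\to\mathbb B(0,r)$, define*
$$Bx=16r\,\partial d_C(x)+x-p-g(x)+Fx.\tag{2.4}$$

(i) *$B$ is maximal monotone with nonempty values, and $0\in Bp$. Moreover, $\operatorname{res}(x)>r$ outside $C$, while*
$$g(x)+Bx-x+Jx=Fx+\big(N_C(x)\cap\mathbb B(0,16r)\big)\qquad(x\in C).$$

(ii) *Put $\xi(x)=(x-a)/r$ and $\theta=(1-\ell)r/(K+12)$. For any $12$-Lipschitz $\omega:H\to[0,1]$, one may take $Fx=\theta\,\omega(\xi(x))\,U(\xi(x))$. Then $\operatorname{res}(x)=\theta\,\omega(\xi(x))$ on $C$.*

*Proof.* (i) The set
$$C=\{p+tr(\xi-2e):0\le t\le1,\ \|\xi\|\le1\}$$
is weakly compact and lies in $\mathbb B(p,3r)$. Since $g-F$ is nonexpansive, $I-g+F$ is continuous and monotone. Hence $B$ is maximal monotone, and its values are nonempty.

Let $x\in C$ and $v=x-p-Fp$. Then $\|v\|\le4r$ and $\|g(p)+v\|\le16r$. For $\|\xi\|\le1$,
$$\langle g(p)+v,\ \xi-2e\rangle\le-12r+3\|v\|\le0.$$
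Thus $g(p)+v\in16r\,\partial d_C(p)$, which means that $x-p\in Bp$. Therefore $J\equiv p$ on $C$, and in particular $0\in Bp$. For every $x\in H$,
$$g(x)+Bx-x+Jx=16r\,\partial d_C(x)+(Jx-p)+Fx.$$
This proves the formula on $C$.

Suppose that $x\notin C$ and $\operatorname{res}(x)\le r$. The element $h$ of $16r\,\partial d_C(x)$ has norm $16r$ and satisfies $\|h+Jx-p\|\le2r$. Hence $\|x-p\|\ge\|Jx-Jp\|\ge14r$. On the other hand, monotonicity of $J$ gives
$$16r(\|x-p\|-3r)\le\langle h,x-p\rangle\le\langle h+Jx-p,x-p\rangle\le2r\|x-p\|.$$
So $\|x-p\|<4r$, a contradiction.

(ii) We have $\operatorname{Lip}F\le\theta(K+12)/r=1-\ell$ and $\|Fx\|\le r$. Let $x\in C$ and $h\in N_C(x)$. If $\|\xi(x)\|<1$, then $h=0$. Otherwise $Fx$ is a nonnegative multiple of $x-a$. In both cases $\langle Fx,h\rangle\ge0$, so $\operatorname{res}(x)=\|Fx\|$. □

## 3. Main Result

Fix $g$, $\mu$, $u$ and $D>0$. Let $\mathcal B(D)$ consist of the maximal monotone mappings with nonempty values that have a zero in $\mathbb B(u,D)$ and satisfy $\Omega\ne\emptyset$. Define
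$$\mathcal E_N=\inf_{\text{methods}}\ \sup_{B\in\mathcal B(D)}\mathbb E\|x-Vx\|,\qquad \gamma(D)=\mu\sup_{\|v-u\|\le D}\|g(v)\|,$$
where $x$ is the output and the infimum is over randomized $N$-step methods.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $H$ be a separable infinite-dimensional real Hilbert space. Let $g:H\to H$ be monotone, and let $\mu g$ be $\ell$-Lipschitz with $\ell<1$. Then, for all $D>0$ and $N\ge2$,*
$$c(1-\ell)\left(\frac D{N^{3/2}}+\gamma(D)\right)\ \le\ \mathcal E_N\ \le\ \frac{6D}{N^{3/2}}+\gamma(2D).\tag{3.1}$$
*The upper bound is achieved by a deterministic method.*

*Proof.* **STEP 1: The upper bound.** Let $0\in Bz$ with $\|z\|\le D$, and put $n=\lfloor N/2\rfloor$. Starting from $y_0=0$, compute
$$\begin{cases}y_{i+1}=\frac{i+1}{i+2}Sy_i,&0\le i\le n-2;\\ p_0=y_{n-1};\\ p_{i+1}=Jp_i,&0\le i\le n.\end{cases}$$
This takes $2n$ evaluations. Firm nonexpansiveness gives
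$$\|\Delta^2p_i\|^2\le\|p_i-p_{i+1}\|^2-\|p_{i+1}-p_{i+2}\|^2.$$
Summing and using Theorem 1.4, we get
$$\sum_{i=0}^{n-1}\|\Delta^2p_i\|^2\le\|p_0-Jp_0\|^2\le\frac{D^2}{n^2}.\tag{3.2}$$
Choose the index $i$ of the smallest term and return $x=p_{i+1}$. We have $p_i-p_{i+1}\in Bx$ and $\|x-z\|\le D$. Since $n\ge N/3$, (2.2) yields
$$\|x-Vx\|\le\operatorname{res}(x)\le\|\Delta^2p_i\|+\|g(x)\|\le6DN^{-3/2}+\gamma(2D).$$

**STEP 2: A lower bound for differences.** We prove the following claim.

*Let $k\ge2$, $N\ge1$ and $d>0$. For every $N$-step method there is a nonexpansive $S:H\to\mathbb B(0,2d)$ such that, with probability at least $3/4$, the output satisfies*
$$\|\Delta^kx\|\ge c_k\,d\,N^{-3/2},\qquad c_k=\frac{2^{-k}}{768K}.\tag{3.3}$$

*(a) Construction.* Set
$$n=2N,\qquad q=1-\frac1{4N},\qquad \sigma=\frac d{\sqrt n},\qquad \rho=\frac d{192N^{3/2}}.$$
On $\mathbb R^n$, consider the $q$-contraction
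$$Ay=P_{\mathbb B(0,d)}(\sigma,qy_1,\dots,qy_{n-1}).$$
Its fixed point $\zeta$ has coordinates $\zeta_i=\sigma q^{i-1}\in[\sigma/2,\sigma]$. Define
$$\tau(y)=\frac{\|y-\zeta\|}{2\rho\sqrt N},\qquad \chi_j(t)=\max\{0,\,1-\operatorname{dist}(t,[j,j+1])\}\quad(j\ge0).$$
At each $t$, at most three of the $\chi_j$ are nonzero. Between consecutive integers, at most two are nonconstant. Hence $t\mapsto(\chi_j(t))_j$ is $\sqrt2$-Lipschitz into $\ell_2$.

Write $H=E\oplus W$ and $W=\bigoplus_{j\ge0}W_j$ orthogonally, with $E$ and all $W_j$ infinite-dimensional. On each $W_j$, take an isometric copy $G_j$ of $\Phi/(2^k-1)$. By (2.1), $G_j$ is $\frac12$-Lipschitz and bounded by $\frac12$. For $y\in\mathbb R^n$ and $w=(w_j)\in W$, put
$$\mathcal G(y,w)=\rho\sum_{j\ge0}\chi_j(\tau(y))\,G_j(w_j/\rho).$$
Then $\|\mathcal G(y,w)\|\le\rho\le d$, and
$$\begin{aligned}\|\mathcal G(y,w)-\mathcal G(y',w')\|^2&\le\Big(\tfrac12\|w-w'\|+\tfrac\rho{\sqrt2}|\tau(y)-\tau(y')|\Big)^2\\&\le\|w-w'\|^2+\tfrac1{4N}\|y-y'\|^2.\end{aligned}$$

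Let $e_1,\dots,e_n\in E$ be orthonormal vectors, to be chosen in (c). Since $q^2+\frac1{4N}\le1$, the mapping
$$\Sigma(y,w)=\sum_{i=1}^n(Ay)_ie_i+\mathcal G(y,w)$$
is nonexpansive from $\mathbb R^n\oplus W$ into $\mathbb B(0,2d)$. Let $y(x)=(\langle x,e_i\rangle)_{i\le n}$, and let $\phi$ apply $t\mapsto\operatorname{sign}(t)\max\{|t|-\eta,0\}$ to each coordinate. Here $\eta\in(0,\sigma/4]$ is so small that
$$k2^k\eta\sqrt n\le\frac{2^{-k}\rho}{4K}.\tag{3.4}$$
Define two nonexpansive mappings by
$$S_0x=\Sigma(y(x),P_Wx),\qquad Sx=\Sigma(\phi(y(x)),P_Wx).$$

*(b) Points with a large difference.* We show that (3.3) holds for every $x$ satisfying
$$|\langle x,e_i\rangle|\le\eta\qquad(N<i\le2N).\tag{3.5}$$
Such a point has $\|y(x)-\zeta\|\ge\sqrt N\sigma/4\ge d/6$. Let $J_0=(I+S_0)/2$. Since $y(J_0x)=\frac12(y(x)+Ay(x))$, each application of $J_0$ multiplies the distance from $y(x)$ to $\zeta$ by at most $1-\frac1{8N}$. Consequently, for all $i\ge1$,
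$$\tau(y(J_0^ix))\le\tau(y(x))-\frac{d}{96\rho N^{3/2}}=\tau(y(x))-2.$$

Take $j=\lfloor\tau(y(x))\rfloor$. The factor $\chi_j$ equals one at $x$ and vanishes at every $J_0^ix$ with $i\ge1$. Write the $W_j$-component of $x$ as $\rho v$. That of $J_0^ix$ is then $2^{-i}\rho(v+G_jv)$ for $i\ge1$. Hence the $W_j$-component of the $k$th difference formed with $J_0$ is
$$\rho v+(2^{-k}-1)\rho(v+G_jv)=2^{-k}\rho\big(v-(2^k-1)G_jv\big).$$
By (2.1), its norm is at least $2^{-k}\rho/(2K)$.

The mappings $S$ and $S_0$ differ by at most $\eta\sqrt n$ everywhere. Thus $\|J^ix-J_0^ix\|\le i\eta\sqrt n$, and (3.4) gives $\|\Delta^kx\|\ge2^{-k}\rho/(4K)$. This is (3.3).

*(c) Choice of the vectors.* For $m\le N$, define $S^{(m)}$ like $S$, but with coordinates $m,\dots,n$ of $\phi(y(x))$ replaced by zero. By the form of $A$, this mapping depends only on $e_1,\dots,e_m$. Also, $S^{(m)}x=Sx$ if $|\langle x,e_i\rangle|\le\eta$ for all $i\ge m$.

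Consider an auxiliary run in which the $m$th query $x_m$ receives the answer $\frac12(x_m+S^{(m)}x_m)$. Call its output $x_{N+1}$. Each $x_m$ depends only on the seed and on $e_1,\dots,e_{m-1}$.

We choose the $e_i$ successively from a fixed orthonormal sequence in $E$. This sequence converges weakly to zero. By dominated convergence, we can therefore choose an unused $e_i$ such that
$$\Pr\big(|\langle x_m,e_i\rangle|>\eta\text{ for some }m\le\min\{i,N+1\}\big)\le\frac1{4n}.$$
With probability at least $3/4$, none of these $n$ events occurs. The auxiliary run is then the true run on $S$, and its output satisfies (3.5). The claim follows.

**STEP 3: Passage to (1.1).** Take an $N$-step method with output $x$. One further evaluation produces $x'=2x-Jx$. Apply Step 2 to this $(N+1)$-step method, with $k=2$ and $d=D/12$. The resulting $B$ has a zero in $\mathbb B(0,D/6)$.

We have $\Delta^2x'=(2I-J)x-(2I-J)(Jx')$, and $2I-J$ is $2$-Lipschitz. So, with probability at least $3/4$,
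$$\|x-Jx'\|\ge c_1DN^{-3/2},\qquad c_1=c_2/72.$$
On this event there are two possibilities. If $\|x\|\le D$, then $\|Vx-Jx'\|\le\|g(x)\|\le\gamma(D)$. If $\|x\|>D$, monotonicity gives $\|x+2g(x)\|\ge\|x\|-2\|g(0)\|$, so (2.3) implies
$$4\|x-Vx\|\ge D-2\gamma(D)-6d=\tfrac D2-2\gamma(D).$$
In both cases $\|x-Vx\|\ge c_1DN^{-3/2}-\gamma(D)$. By Lemma 2.3,
$$2\mathcal E_N\ge c_1DN^{-3/2}-\gamma(D).\tag{3.6}$$

**STEP 4: The term independent of $N$.** Let $\|p\|\le D$ and $g(p)\ne0$. Lemma 2.4(ii), with $\omega\equiv1$, gives a mapping $B$ with $0\in Bp$ and $\operatorname{res}\ge\theta$ on all of $H$. By (2.2), $\|x-Vx\|\ge\theta/3$ for every $x$. Lemma 2.3 then gives $\mathcal E_N\ge\theta/6$. Taking the supremum over $p$, we obtain
$$\mathcal E_N\ge c_0(1-\ell)\gamma(D),\qquad c_0=\frac1{72(K+12)}.\tag{3.7}$$
This inequality is trivial if no such $p$ exists. Finally, (3.6) and (3.7) give
$$DN^{-3/2}+\gamma(D)\le\left(\frac2{c_1}+\frac{1+1/c_1}{c_0}\right)\frac{\mathcal E_N}{1-\ell}.\qquad\square$$

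For affine $g$ we have $\gamma(2D)\le2\gamma(D)$. The two sides of (3.1) then agree up to a factor depending only on $\ell$.

**Corollary 3.2.** *If $g=0$ and $N\ge2$, then $cDN^{-3/2}\le\mathcal E_N\le6DN^{-3/2}$. For deterministic methods, the same order is optimal in $\mathbb R^m$ whenever $m\ge2N+4$.*

*Proof.* Only the lower bound in $\mathbb R^m$ remains. Simulate a given method in $H$ through a linear isometry $\iota$ from a growing subspace of $\mathbb R^m$ into $H$. Extend $\iota$ as needed so that its domain contains each query and the output, and its range contains each answer. This uses at most $2N+1$ dimensions.

Step 3 gives a mapping $S$ with a fixed point $z\in\mathbb B(0,D)$ and an output $x$ with $\|x-Vx\|\ge c_1DN^{-3/2}$. Extend $\iota$ to $\mathbb R^m$ so that its range also contains $z$, $Sx$ and $Sx^+$. The mapping $\iota^*S\iota$ is nonexpansive, has bounded range and fixes $\iota^*z$. It produces the same run and the same residual. Since $g=0$, the zero $\iota^*z$ also solves (1.1). □

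**Corollary 3.3.** *Fix $k\ge2$ and let $N\ge2k$. Among firmly nonexpansive $J:H\to H$ with a fixed point in $\mathbb B(u,D)$, the optimal worst-case value of $\mathbb E\|\Delta^kx\|$ after $N$ evaluations has exact order $DN^{-3/2}$, with constants depending only on $k$. For affine $J$, it is at most $D(k/N)^k$.*

*Proof.* The lower bound is (3.3) with $d=D/2$. For the upper bound, use
$$\Delta^kp_i=\sum_{l=0}^{k-2}(-1)^l\binom{k-2}l\Delta^2p_{i+l}.$$
The sum (3.2) contains $b=\lfloor n/(k-1)\rfloor$ disjoint blocks of $k-1$ consecutive terms. The first index $i$ of the block with the smallest sum satisfies $\|\Delta^kp_i\|\le2^{k-2}D/(n\sqrt b)$.

If $J$ is affine, write $Sx-z=L(x-z)$ with $\|L\|\le1$, and put $s=\lfloor N/k\rfloor$. Apply the Cesàro mean $\frac1{s+1}\sum_{i=0}^sS^i$ (compare [8]) $k$ times to $u$. The result $x$ satisfies
$$\|\Delta^kx\|=\left\|\left(\frac{I-L^{s+1}}{2(s+1)}\right)^k(u-z)\right\|\le\frac D{(s+1)^k}.\qquad\square$$

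When $g=0$, we have $\operatorname{res}(Jx)\le\|\Delta^2x\|$. Affine instances of (1.1) with $g=0$ therefore admit the rate $O(DN^{-2})$.

The next corollary shows that the condition $\ell<1$ and the order of the factor $1-\ell$ in (3.1) are sharp.

**Corollary 3.4.** *Let $\mu g(x)=\kappa(x-u)$ with $0\le\kappa\le1$. Then*
$$c\,\kappa(1-\kappa)D\le\lim_{N\to\infty}\mathcal E_N\le6\kappa(1-\kappa)D.$$
*For $\kappa=1$ and $N\ge2$, we have $\mathcal E_N\le12D/N$.*

*Proof.* The mapping $V_1=J(I-J)$ is nonexpansive. For $0<t<1$, let $x_t=tV_1x_t$, and put $b=x_t-Jx_t$ and $v=Jb$. The graph of $B$ contains
$$(tv-b,\,b),\qquad(v,\,b-v),\qquad(z,\,0),$$
where $\|z\|\le D$. Monotonicity for the first two pairs gives $\langle b,v\rangle\le0$. Comparing each of them with the third then gives $\|b\|\le D$ and $\|v\|^2\le D\|v\|+D^2$. Hence $\|v\|\le2D$. Letting $t\to1$ and using the demiclosedness principle, we obtain a fixed point of $V_1$ in $\mathbb B(0,2D)$.

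Apply Theorem 1.4 to $V_1$ and return $x=V_1y_{n-1}$, where $n=\lfloor N/2\rfloor$. Then $\|x\|\le4D$ and $\|x-V_1x\|\le4D/n$. Since $\|Vx-V_1x\|\le(1-\kappa)\|x\|$,
$$\mathcal E_N\le12D/N+4(1-\kappa)D.$$
The limit exists because $\mathcal E_N$ is nonincreasing. For $\kappa<1$, Theorem 3.1 places it between $c\kappa(1-\kappa)D$ and $2\kappa D$. It remains to note that $\min\{2\kappa,4(1-\kappa)\}\le6\kappa(1-\kappa)$. □

**Conclusion.** For $g=0$, Halpern steps followed by proximal steps solve the MYVIP at the best possible order $N^{-3/2}$. Under the hypotheses of Theorem 3.1, a mapping $g$ with $\gamma(D)>0$ leaves a worst-case error that no fixed number of evaluations removes. We have not determined the best constants, or the optimal exponent when $B$ is a subdifferential.

## 4. Application to Variational Inequality Problem

For a closed convex set $C$ and a mapping $F:C\to H$, let
$$VI(C,F)=\{x\in C:\langle Fx,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$
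Throughout this section, **$g\not\equiv0$ is fixed and $\mu g$ is $\ell$-Lipschitz with $\ell<1$**. We take $a$, $r$, $C$ and $\xi$ from Lemma 2.4. The MYVIP contains every Lipschitz variational inequality on $C$, monotone or not.

**Theorem 4.1.** *For every Lipschitz $F:C\to H$, there is a maximal monotone $B$, with nonempty values and a zero, such that $\Omega=VI(C,F)$. Every closed subset of $\mathbb B(a,r)$ occurs as such a set $\Omega$.*

*Proof.* Apply Lemma 2.4(i) to $\varepsilon F\circ P_C$ with $\varepsilon>0$ small. For a closed set $Z\subset\mathbb B(a,r)$, apply Lemma 2.4(ii) with $\omega=\min\{1,\operatorname{dist}(\cdot,\xi(Z))\}$. □

A *deterministic resolvent iteration* is any rule that produces a sequence $\{x_n\}$, each term after finitely many evaluations of resolvents $R^B_\lambda$. Both the query points and the indices $\lambda>0$ may be chosen adaptively.

**Theorem 4.2.** *For every deterministic resolvent iteration, there is a maximal monotone $B$, with nonempty values and a zero, such that (1.1) has exactly one solution and $\{x_n\}$ does not converge weakly to it.*

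*Proof.* We first associate an operator with each tree. Let $\{f_j\}$ be an orthonormal sequence. For finite sequences $s$ of positive integers, with length $|s|$ and children $sj$, define
$$r_s=4^{-|s|},\qquad o_\emptyset=0,\qquad o_{sj}=o_s+\tfrac12r_sf_j,$$
$$X_s=\mathbb B(o_s,r_s),\qquad Y_s=\mathbb B(o_s,\tfrac34r_s),\qquad \omega_s=r_s+12\,d_{Y_s}.$$
For fixed $s$, the balls $X_{sj}$ are pairwise disjoint and lie in $Y_s$. Outside $X_{sj}$ we have $d_{Y_{sj}}\ge d_{Y_s}+r_s/16$, and hence $\omega_{sj}\ge\omega_s$.

Let $\mathcal T$ be a tree, that is, a nonempty set of such sequences closed under taking initial segments. Since $\omega_\emptyset\ge1$, the last inequality shows that
$$\omega_{\mathcal T}(v):=\min\Big\{1,\inf_{s\in\mathcal T}\omega_s(v)\Big\}=\min\Big\{1,\inf_{s\in\mathcal T,\ v\in X_s}\omega_s(v)\Big\}.\tag{4.1}$$
This function is $12$-Lipschitz. Each infinite branch of $\mathcal T$ determines one point, the intersection of its balls, and these points are exactly the zeros of $\omega_{\mathcal T}$. Let $B_{\mathcal T}$ be the operator given by Lemma 2.4(ii). The solutions of (1.1) for $B_{\mathcal T}$ thus correspond bijectively to the infinite branches.

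Put $\psi(x)=\langle\xi(x),f_1\rangle$. A solution whose branch begins with $j$ has $\xi(x)\in Y_{(j)}$. It therefore satisfies $\psi(x)\ge5/16$ if $j=1$, and $\psi(x)\le3/16$ otherwise.

We now build a tree while the iteration runs. Start with $\{\emptyset,(1)\}$, and call the branch through $(1)$ the main branch. Answer each query using the current finite tree. Call a node $s$ *fresh* if it is not yet in the tree and $\xi(y)\notin X_s$ for every answer $y$ given so far. Every node has infinitely many fresh children. After $x_n$ is produced, add one fresh node as follows.

- If $\psi(x_n)\le1/4$, extend the main branch.
- If $\psi(x_n)>1/4$ and the preceding step added a node to a side branch, extend that side branch.
- Otherwise, start a new side branch at the root.

Let $\mathcal T$ be the union of these trees. An answer $y$ to a query $(x,\lambda)$ is characterized by $(x-y)/\lambda\in By$. By (4.1) and freshness, the nodes added later leave $By$ unchanged. The run we have constructed is therefore the true run on $B_{\mathcal T}$.

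**CASE 1:** $\psi(x_n)\le1/4$ for infinitely many $n$. The main branch is infinite and every side branch is finite. The unique solution has $\psi\ge5/16$.

**CASE 2:** $\psi(x_n)>1/4$ for all large $n$. The last side branch is the only infinite branch. The unique solution has $\psi\le3/16$.

Since $\psi$ is weakly continuous, $\{x_n\}$ fails to converge weakly to the solution in both cases. □

**Remark 4.3.** The assumption $g\not\equiv0$ is necessary in Theorem 4.2. If $g=0$ and $B$ has a zero, the Halpern iteration for $R^B_\mu$ converges strongly to a zero of $B$ [16], and this point belongs to $\Omega$.

**Remark 4.4.** The bound (3.7) persists if the solution is required to be unique and to lie within $D+\gamma(D)/4$ of $u$. To see this, run a method on the operator of Step 4. The $N$ answers, together with $Jx$ and $Jx^+$, meet at most $N+2$ of the disjoint balls $a+rX_{(j)}$. For some $j$, they all miss the $j$th ball with probability at least $1/2$. Let $\mathcal T$ consist of the single branch $(j,1,1,\dots)$. On that event, $B_{\mathcal T}$ gives the same run and the same residual. Its unique solution lies in $C\subset\mathbb B(p,3r)$.
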